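\documentclass[onecolumn,amsmath,amssymb,aps,pra,nofootinbib]{revtex4-2}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\E}{\mathbb E}
\newcommand{\kl}{\operatorname{kl}}
\newcommand{\logit}{\operatorname{logit}}
\newcommand{\MC}{\mathfrak M_\epsilon^{\mathrm C}}
\newcommand{\MQ}{\mathfrak M_\epsilon^{\mathrm{CQ}}}
\newcommand{\ME}{\mathfrak M_\epsilon^{\mathrm{EACC}}}

\begin{document}

\title{Exact Privacy--Utility Tradeoffs and the Threshold for Quantum Advantage in Privacy-Preserving Hypothesis Testing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Quantum messages, or classical messages assisted by entanglement, can outperform all classical mechanisms in locally private hypothesis testing. For input alphabets of size $v\ge3$, however, the optimal quantum error exponent has been known only to leading order as the privacy parameter $\epsilon$ tends to zero. We prove a converse for asymmetric testing of smoothed point masses, and for the Holevo information, that holds for every $\epsilon$ and in every dimension. The bound is attained if and only if an equi-isoclinic tight fusion frame with a prescribed rank-to-dimension ratio exists. This determines the optimal exponent exactly on two explicit ranges of $\epsilon$. On an interval that always contains $(0,0.63]$, a known one-bit entanglement-assisted protocol is optimal among all quantum mechanisms. Above a threshold $\epsilon_v=\log v+\log\log v+o(1)$, classical randomized response is optimal among all quantum mechanisms. We also prove a strict quantum advantage for every $\epsilon\le\epsilon_v-6/(v-2)$, which locates the disappearance of the advantage within a window of width $O(1/v)$. The converse rests on a common upper envelope of the output states, obtained by solving a matrix Riccati equation.
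\end{abstract}

\maketitle

\section{Introduction}

A server that learns about a population from individual reports may also learn about the individuals. Local differential privacy (LDP)~\cite{klnrs} limits this leakage: changing a user's datum may change the likelihood of any report by a factor of at most $e^\epsilon$. The best inference performance compatible with this requirement is the privacy--utility tradeoff (PUT). Classically, many PUTs can be computed for every $\epsilon$, because it suffices to consider finitely many extremal patterns of likelihoods~\cite{kov}.

No such reduction is known for quantum local differential privacy (QLDP), where the report is a quantum state of unrestricted dimension. Binary data admit no quantum advantage~\cite{yh}. For larger alphabets, Yoshida~\cite{y20} found an advantage for a utility built from the right-logarithmic-derivative Fisher information, and Nam, Park, Lee, and Bae~\cite{nplb} found one for the error exponents of hypothesis testing. Yoshida~\cite{y26} then determined the leading term of the optimal exponents as $\epsilon\to0$, and achieved it by isoclinic mechanisms built from equi-isoclinic tight fusion frames (EITFFs). He also obtained an advantage at moderate $\epsilon$, conditional on a conjecture about these frames.

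Jung, Nam, and Lee~\cite{jnl} recently showed that entanglement-assisted classical communication (EACC) has the same PUTs as QLDP, and that a single classical bit achieves the optimal leading term as $\epsilon\to0$. These optimality statements concern a limit, whereas a deployed mechanism has a fixed $\epsilon$. To our knowledge, the optimal quantum exponent has not been determined at any fixed $\epsilon>0$ for any nonbinary alphabet. In particular, it has been unknown whether the one-bit protocol is ever exactly optimal, and whether the quantum advantage ever ends.

We answer both questions affirmatively for asymmetric testing. Our main result bounds the exponent of every QLDP channel by that of an isoclinic mechanism whose rank-to-dimension ratio is optimized as a real parameter. The bound is attained precisely when an EITFF with the optimal ratio exists. For small $\epsilon$ the optimal ratio is $1/2$, so the one-bit protocol of~\cite{jnl} is exactly optimal. For large $\epsilon$ it is $1/v$, so randomized response is exactly optimal. We complement the converse with an unconditional proof that the quantum advantage persists until just below the latter range, and with $k$-message protocols that meet the bound at intermediate privacy levels as $v\to\infty$.

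The main obstacle is that the output states need not commute with one another or with their average. We replace the pairwise privacy constraints by one operator that dominates all outputs and satisfies an exact linear moment identity. The Golden--Thompson inequality then bounds the utility in terms of this operator and the average output alone. Finally, an integral representation due to Frenkel~\cite{frenkel} turns this two-operator expression into a scalar one.

Section~\ref{sec:prelim} recalls the model, and Sec.~\ref{sec:summary} states the results. Section~\ref{sec:converse} proves the converse, Sec.~\ref{sec:constructions} gives the constructions, and Sec.~\ref{sec:conclusion} describes what remains open. The appendices contain the scalar calculations and an application to symmetric testing.

\section{Hypothesis-Testing Framework and Preliminaries}\label{sec:prelim}

\subsection{Notation}

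Hilbert spaces are finite-dimensional and logarithms are natural. We identify a scalar with the corresponding multiple of the identity, and $X_+$ denotes the positive part of a Hermitian operator $X$. The symbol $\E$ denotes the uniform average over an index in $[v]=\{1,\dots,v\}$. We write $f(t)=t\log t$, $\logit t=\log\frac{t}{1-t}$, and $\kl(\cdot\Vert\cdot)$ for the binary relative entropy. Throughout, $v\ge3$, $\epsilon>0$, $\eta\in(0,1]$, and
\begin{equation}
K:=e^\epsilon,\qquad \kappa:=\Bigl(1-\frac1v\Bigr)\frac{(K-1)^2}{K},\qquad T:=2+\kappa,\qquad \gamma:=\frac{1-\eta}{\eta}.
\end{equation}
The standard facts of matrix analysis that we use can be found in~\cite{bhatia}.

\subsection{Hypothesis-Testing Scenarios and Privacy--Utility Tradeoffs}

We use the model of~\cite{nplb,y26,jnl}. The users hold independent samples from either the uniform distribution on $[v]$ or one of the smoothed point masses $P^{\eta,h}(x)=\eta\delta_{h,x}+(1-\eta)/v$. A user with datum $x$ sends a state $Q_x$. The classical-to-quantum (CQ) channel $Q=(Q_x)_{x\in[v]}$ is $\epsilon$-QLDP if $Q_x\le KQ_{x'}$ for all $x,x'$. The outputs then have a common support, to which we always restrict, so that $Q_x>0$.

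Put $\bar Q:=\E Q_x$ and $\omega_h:=\eta Q_h+(1-\eta)\bar Q$. Asymmetric testing separates the smoothed point masses from the uniform distribution, and symmetric testing identifies $h$. Their error exponents are
\begin{equation}
A_\eta(Q)=\min_hD(\omega_h\Vert\bar Q),\qquad
S_\eta(Q)=\min_{h\ne h'}\max_{0\le s\le1}\bigl[-\log\Tr\omega_h^s\omega_{h'}^{1-s}\bigr],
\end{equation}
where $D$ is the quantum relative entropy. We will bound the larger quantity
\begin{equation}\label{eq:chi}
\chi_\eta(Q):=\E D(\omega_h\Vert\bar Q)=\eta\bigl[\E\Tr f(Q_x+\gamma\bar Q)-\Tr f(\bar Q+\gamma\bar Q)\bigr]\ge A_\eta(Q).
\end{equation}
For $\eta=1$, this is the Holevo information of the uniform input.

In an EACC protocol, each user measures half of a state shared with the server using a positive operator-valued measure (POVM) $\{\Lambda_{y|x}\}_y$, and reports $y$. Measurement local differential privacy ($\epsilon$-MLDP) is equivalent to $\Lambda_{y|x}\le K\Lambda_{y|x'}$ for all $x,x',y$~\cite[Prop.~1]{jnl}. The report and the server's half together form the output of an $\epsilon$-QLDP channel, which defines the exponents of the protocol.

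Let $\MC$, $\MQ$, and $\ME$ denote the classes of $\epsilon$-LDP channels, $\epsilon$-QLDP channels, and $\epsilon$-MLDP protocols. The PUT $A_\eta[\mathfrak M]$ is the supremum of $A_\eta$ over the class $\mathfrak M$, and likewise for $S_\eta$. The classes $\MQ$ and $\ME$ have equal PUTs~\cite[Cor.~1]{jnl}, so every statement below about one applies to the other.

\subsection{Mechanisms from Fusion Frames}

A \emph{tight fusion frame of ratio} $p=m/d$ is a family of $v$ rank-$m$ projections $F_x$ on $\mathbb C^d$ with $\E F_x=p$. It is an $\mathrm{EITFF}(d,m,v)$ if, in addition,
\begin{equation}\label{eq:eitff}
F_xF_{x'}F_x=\frac{vp-1}{v-1}F_x\qquad(x\ne x').
\end{equation}
For every $v$ there are EITFFs of ratio $1/v$ (an orthonormal basis), $1/(v-1)$ (a regular simplex), and $1/2$ (the Radon--Hurwitz frames~\cite{fgi}). An $\mathrm{EITFF}(d,1,d^2)$ is a set of symmetric informationally complete (SIC) states.

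For $p,a\in(0,1)$, define
\begin{equation}\label{eq:Psi}
q:=\frac{p}{p+(1-p)a},\qquad q_\eta:=\eta q+(1-\eta)p,\qquad \Psi(p,a):=\kl(q_\eta\Vert p).
\end{equation}
The function $\Psi$ is strictly decreasing in $a$. Given a tight fusion frame of ratio $p$, the channel
\begin{equation}\label{eq:frame}
Q_x\propto F_x+a(1-F_x)
\end{equation}
has $\bar Q=1/d$ and $A_\eta(Q)=\chi_\eta(Q)=\Psi(p,a)$. Its privacy follows from a familiar calculation (cf.~\cite{y20,nplb,y26}).

\begin{lemma}\label{lem:privacy}
Let $F,F'$ be projections of equal rank with $FF'F\ge cF$, where $0\le c\le1$. If $(1-c)(1-a)^2/a\le(K-1)^2/K$, then $L=F+a(1-F)$ and $L'=F'+a(1-F')$ satisfy $L\le KL'$.
\end{lemma}
\begin{proof}
By Jordan's lemma, the space splits into a part on which $F=F'$ and two-dimensional blocks on which both projections have rank one, with overlap $c'\ge c$. On such a block, $L'^{-1}L$ has determinant $1$ and trace $2+(1-c')(1-a)^2/a\le K+1/K$. Its eigenvalues therefore lie in $[1/K,K]$.
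\end{proof}

Let $a_p\in(0,1)$ be the unique solution of the first equation below, and define $\Phi$ by the second:
\begin{equation}\label{eq:ap}
(1-p)\frac{(1-a_p)^2}{a_p}=\kappa,\qquad \Phi(p):=\Psi(p,a_p).
\end{equation}
For an EITFF of ratio $p$, the channel~\eqref{eq:frame} with $a=a_p$ is $\epsilon$-QLDP and has exponent $\Phi(p)$. This is Yoshida's \emph{isoclinic mechanism}~\cite{y26}. Since $a_{1/v}=1/K$, the case $p=1/v$ is randomized response. Note that $\Phi(p)$ is defined whether or not a frame of ratio $p$ exists.

In this notation, the classical PUT is~\cite[Prop.~5]{nplb}
\begin{equation}\label{eq:classical}
A_\eta[\MC]=\max_{k\in[v-1]}\Psi(k/v,1/K).
\end{equation}

\section{Summary of Main Results}\label{sec:summary}

We first identify the privacy level at which each ratio is preferred. With $q$ and $q_\eta$ as in Eq.~\eqref{eq:Psi}, set
\begin{equation}
\xi:=\logit q_\eta-\logit p,\qquad \zeta(\xi):=\frac1\xi-\frac1{e^\xi-1}.
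\end{equation}

\begin{lemma}\label{lem:shape}
For each real $j\ge2$, the equation $q/(1+a)+\zeta(\xi)=1$ with $p=1/j$ and $a=e^{-r}$ has a unique root $r=r_j>0$. Define $\epsilon_j=\epsilon_j(v,\eta)>0$ by
\begin{equation}\label{eq:epsj}
\Bigl(1-\frac1v\Bigr)\sinh^2\frac{\epsilon_j}{2}=\Bigl(1-\frac1j\Bigr)\sinh^2\frac{r_j}{2}.
\end{equation}
\begin{enumerate}
\item[(i)] The map $j\mapsto\epsilon_j$ is continuous and strictly increasing, and $\Phi'(1/j)$ has the sign of $\epsilon_j-\epsilon$.
\item[(ii)] We have $\epsilon_2>0.63$ and $\epsilon_v-\epsilon_{v-1}\le6/(v-2)$. For fixed $\eta$, $\epsilon_v=\log v+\log\log v+o(1)$ as $v\to\infty$.
\item[(iii)] We have $\partial_p\Psi(p,a)<0$ whenever $p\ge1/2$.
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:shape}. By (i), $\Phi$ has a unique maximizer $p_*$ on $[1/v,1/2]$. It equals $1/2$ for $\epsilon\le\epsilon_2$, equals $1/j$ for $\epsilon=\epsilon_j$ with $2\le j\le v$, and equals $1/v$ for $\epsilon\ge\epsilon_v$.

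\begin{theorem}\label{thm:main}
For all $v\ge3$, $\epsilon>0$, and $\eta\in(0,1]$, every $\epsilon$-QLDP channel $Q$ satisfies
\begin{equation}\label{eq:main}
A_\eta(Q)\le\chi_\eta(Q)\le\Phi(p_*)=\max_{1/v\le p\le1/2}\Phi(p).
\end{equation}
Some channel attains $A_\eta(Q)=\Phi(p_*)$ if and only if an EITFF of ratio $p_*$ exists. More precisely, if $p_*>1/v$ and $\chi_\eta(Q)=\Phi(p_*)$, then an $\mathrm{EITFF}(d,p_*d,v)$ exists with $d=\operatorname{rank}\bar Q$.
\end{theorem}

Theorem~\ref{thm:main} is proved in Sec.~\ref{sec:converse}. Applying it to the frames listed above gives exact PUTs.

\begin{corollary}\label{cor:exact}
Let $v\ge3$ and $\eta\in(0,1]$.
\begin{enumerate}
\item[(a)] If $\epsilon\le\epsilon_2$, then, with $\mu=\sqrt{\kappa/(2+\kappa)}$,
\begin{equation}
A_\eta[\MQ]=\frac{1+\eta\mu}{2}\log(1+\eta\mu)+\frac{1-\eta\mu}{2}\log(1-\eta\mu).
\end{equation}
This value is attained by a one-bit EACC protocol. For $v\in\{3,4\}$, one entangled qubit pair suffices.
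\item[(b)] If $\epsilon\ge\epsilon_v$, then randomized response is optimal:
\begin{equation}
A_\eta[\MQ]=A_\eta[\MC]=\kl\Bigl(\frac{\eta K}{K+v-1}+\frac{1-\eta}{v}\Big\Vert\frac1v\Bigr).
\end{equation}
\item[(c)] If $v=d^2$ and $\epsilon=\epsilon_d$, then some channel with $d$-dimensional output attains Eq.~\eqref{eq:main} if and only if SIC states exist in dimension $d$.
\end{enumerate}
\end{corollary}

In (a), we used $(1-a_{1/2})/(1+a_{1/2})=\mu$. The protocols there are those of~\cite[Cor.~2 and Thm.~5]{jnl}; the new assertion is their exact optimality. The next result shows that the threshold in (b) is sharp up to $O(1/v)$.

\begin{theorem}\label{thm:transition}
For all $v\ge3$ and $\eta\in(0,1]$,
\begin{equation}
A_\eta[\MQ]>A_\eta[\MC]\quad\text{if }0<\epsilon\le\epsilon_{v-1},\qquad
A_\eta[\MQ]=A_\eta[\MC]\quad\text{if }\epsilon\ge\epsilon_v.
\end{equation}
\end{theorem}

For large alphabets, the bound is also asymptotically tight at a sequence of intermediate privacy levels, with no assumption on the existence of frames. Let $\epsilon_j^\infty$ be defined by Eq.~\eqref{eq:epsj} with $1-1/v$ replaced by $1$.

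\begin{theorem}\label{thm:kmessage}
Fix an integer $k\ge2$ and $\eta\in(0,1]$, and let $\epsilon=\epsilon_k^\infty$. Then
$\lim_{v\to\infty}A_\eta[\ME]=\Psi(1/k,e^{-r_k})$,
and EACC protocols with $k$ possible messages achieve this limit.
\end{theorem}

Theorems~\ref{thm:transition} and~\ref{thm:kmessage} are proved in Sec.~\ref{sec:constructions}. Finally, the converse applies to symmetric testing of weak signals at fixed $\epsilon$. Let $g(p):=(q-p)^2/[p(1-p)]$, evaluated at $a=a_p$, and let $g_*$ be its maximum on $[1/v,1/2]$.

\begin{corollary}\label{cor:sym}
For $\eta<1$,
\begin{equation}
S_\eta[\MQ]\le\frac{v\,g_*}{4(v-1)}\,\frac{\eta^2}{1-\eta}.
\end{equation}
If an EITFF has a ratio that maximizes $g$, its isoclinic mechanism attains this bound up to a factor $1+o(1)$ as $\eta\to0$. The ratio $1/2$ is a maximizer when $\kappa\le\sqrt2-1$, and the ratio $1/v$ is a maximizer when $K\ge v+1$.
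\end{corollary}

The proof is in Appendix~\ref{app:sym}.

\section{Converse Analysis}\label{sec:converse}

Fix an $\epsilon$-QLDP channel $Q$. We construct an envelope $B$ of its outputs, bound $\chi_\eta(Q)$ in terms of $\bar Q$ and $B$, and then reduce this bound to a scalar problem.

\subsection{A Common Envelope of the Output States}

For a classical channel, the pointwise maximum of the likelihoods is a natural reference. Noncommuting operators have no such maximum, and the following lemma supplies a substitute. Put $\alpha_0:=1/v+(1-1/v)/K$.

\begin{lemma}\label{lem:envelope}
For every $\theta\ge0$, there is an operator $B>0$ such that $L_x:=B^{-1/2}Q_xB^{-1/2}$ and $\bar L:=\E L_x$ satisfy
\begin{equation}\label{eq:moment}
0<L_x\le1,\qquad \E L_x^{-1}=T-\bar L+\theta(\bar L-\alpha_0).
\end{equation}
If $\theta=0$ and $a=a_{1/2}$, then also
\begin{equation}\label{eq:lower}
\bar L\ge a,\qquad L_x\ge2a\bar L-a^2.
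\end{equation}
\end{lemma}

\begin{proof}
The operator $Z=Q_x^{-1/2}Q_{x'}Q_x^{-1/2}$ has spectrum in $[1/K,K]$. As in the usual proof of the Kantorovich inequality, $Z+Z^{-1}\le K+1/K$, that is,
\begin{equation}\label{eq:pair}
Q_{x'}+Q_xQ_{x'}^{-1}Q_x\le(K+1/K)Q_x.
\end{equation}
For $x'=x$, the left side equals $2Q_x$. Averaging over $x'$ thus gives, with $M:=\E Q_{x'}^{-1}$,
\begin{equation}\label{eq:riccati}
Q_xMQ_x-TQ_x+\bar Q\le0.
\end{equation}
Privacy also gives $\alpha_0Q_x-\bar Q\le0$. Add $\theta$ times this inequality to Eq.~\eqref{eq:riccati} and complete the square. With $t=(T-\theta\alpha_0)/2$, the result is
\begin{equation}
\bigl(M^{1/2}Q_xM^{1/2}-t\bigr)^2\le S:=t^2-(1-\theta)M^{1/2}\bar QM^{1/2}.
\end{equation}
The operator $S$ does not depend on $x$. Since the square root is operator monotone, $|M^{1/2}Q_xM^{1/2}-t|\le S^{1/2}$. Hence
\begin{equation}
B:=M^{-1/2}\bigl(t+S^{1/2}\bigr)M^{-1/2}
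\end{equation}
dominates every $Q_x$. It also solves the Riccati equation $BMB-2tB+(1-\theta)\bar Q=0$. Multiplying this equation by $B^{-1/2}$ on both sides gives Eq.~\eqref{eq:moment}.

Now let $\theta=0$, and write $\hat M:=\E L_x^{-1}=T-\bar L$. Equation~\eqref{eq:riccati} becomes $L_x\hat ML_x-TL_x+\bar L\le0$, or
\begin{equation}
\bigl(\hat M^{1/2}L_x\hat M^{1/2}-T/2\bigr)^2\le(T/2-\bar L)^2.
\end{equation}
Since $T/2-\bar L>0$, taking square roots gives $\hat M^{1/2}L_x\hat M^{1/2}\ge\bar L$, so $L_x\ge\bar L(T-\bar L)^{-1}$. For $a=a_{1/2}$, we have $T=(1+a)^2/(2a)$, and therefore
\begin{equation}
\frac{\alpha}{T-\alpha}-(2a\alpha-a^2)=\frac{2a}{T-\alpha}\Bigl(\alpha-\frac{1+a}{2}\Bigr)^2\ge0\qquad(0<\alpha\le1).
\end{equation}
This proves the second inequality in Eq.~\eqref{eq:lower}. For the first, operator convexity of the inverse gives $\bar L+\bar L^{-1}\le T<a+1/a$.
\end{proof}

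\subsection{Entropy Bounds from the Envelope}

Equation~\eqref{eq:moment} expresses the average of any linear combination of $1$, $L_x$, and $L_x^{-1}$ in terms of $\bar L$. We therefore interpolate by such combinations, as in the classical Chebyshev--Markov moment bounds~\cite{ks}. For $a\in(0,1)$, let
\begin{equation}
\phi(t):=\frac{a(t-a)(1-t)}{(1-a)t},\qquad u_\tau:=a+\tau(1-a).
\end{equation}
Given $Y\ge0$ and $B>B'>0$, define
\begin{align}
\mathcal C(X;B')&:=\Tr f(B'+Y)+\int_0^1\Tr\bigl[(X-B')f'\bigl(B'+\tau(B-B')+Y\bigr)\bigr]d\tau,\\
\mathcal N&:=\int_0^1\bigl[f'(u_\tau B+Y)-f'(aB+Y)\bigr]d\tau.
\end{align}
The function $\mathcal C$ is affine in $X$. In dimension one, it is the chord of $f(\cdot+Y)$ between $B'$ and $B$.

\begin{lemma}\label{lem:trace}
(i) If $0<X\le B$ and $L=B^{-1/2}XB^{-1/2}$, then
\begin{equation}
\Tr f(X+Y)\le\mathcal C(X;aB)-\Tr\bigl[B^{1/2}\phi(L)B^{1/2}\mathcal N\bigr].
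\end{equation}
The inequality is strict unless the spectrum of $L$ is contained in $\{a,1\}$.

(ii) If $B'\le X\le B$, then $\Tr f(X+Y)\le\mathcal C(X;B')$.
\end{lemma}

\begin{proof}
Let $L\ge0$ and $Z>0$ have spectral decompositions $\sum_it_iP_i$ and $\sum_jz_jP'_j$. The Golden--Thompson inequality gives $\Tr e^{-s(L+Z)}\le\Tr e^{-sL}e^{-sZ}$. Inserting this into $\log t=\int_0^\infty(e^{-s}-e^{-st})\,ds/s$ yields
\begin{equation}\label{eq:GT}
\Tr\log(L+Z)\ge\sum_{i,j}\log(t_i+z_j)\Tr P_iP'_j.
\end{equation}

For (i), we claim that for $0<t\le1$ and $z>0$,
\begin{equation}\label{eq:hermite}
\log(t+z)\ge\log(a+z)+\int_0^1\Bigl[\frac{t-a}{u_\tau+z}-\phi(t)\Bigl(\frac1{u_\tau+z}-\frac1{a+z}\Bigr)\Bigr]d\tau.
\end{equation}
The two sides agree at $t=a$ and $t=1$. Their derivatives agree at $a$ because $\phi'(a)=1$. Thus $t$ times the right side is the quadratic Hermite interpolant of $t\log(t+z)$ at the nodes $a,a,1$. The third derivative of $t\log(t+z)$ is $-(t+3z)/(t+z)^3<0$, so the interpolation error is a positive multiple of $(t-a)^2(1-t)$. This proves Eq.~\eqref{eq:hermite}, with strict inequality for $t\notin\{a,1\}$.

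Substitute Eq.~\eqref{eq:hermite} into Eq.~\eqref{eq:GT}, taking $Z=B^{-1/2}(Y+\lambda)B^{-1/2}$ with $\lambda>0$. Add $\log\det B$ to both sides and write $R_u=(uB+Y+\lambda)^{-1}$. We obtain
\begin{multline}\label{eq:logdet}
\Tr\log(X+Y+\lambda)\ge\Tr\log(aB+Y+\lambda)\\
+\int_0^1\Tr\bigl[(X-aB)R_{u_\tau}-B^{1/2}\phi(L)B^{1/2}(R_{u_\tau}-R_a)\bigr]d\tau.
\end{multline}
Integrate over $0<\lambda<\lambda_0$ and let $\lambda_0\to\infty$, using
\begin{align}
\int_0^{\lambda_0}\log(t+\lambda)\,d\lambda&=f(\lambda_0)-\lambda_0+tf'(\lambda_0)-f(t)+o(1),\\
\int_0^{\lambda_0}\frac{d\lambda}{t+\lambda}&=f'(\lambda_0)-f'(t)+o(1).
\end{align}
The divergent terms cancel, and (i) remains. If $L$ has an eigenvalue outside $\{a,1\}$, then Eq.~\eqref{eq:logdet} is strict for every $\lambda$, so (i) is strict.

For (ii), let $\Delta=B-B'$. Apply Eq.~\eqref{eq:GT} to $L=\Delta^{-1/2}(X-B')\Delta^{-1/2}$ and $Z=\Delta^{-1/2}(B'+Y+\lambda)\Delta^{-1/2}$. In place of Eq.~\eqref{eq:hermite}, use the concavity bound $\log(t+z)\ge\log z+t\int_0^1(\tau+z)^{-1}d\tau$ for $t\in[0,1]$. The same integration over $\lambda$ gives (ii).
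\end{proof}

\subsection{Reduction to a Scalar Problem}

After averaging over $x$, only linear combinations of $\bar Q$ and $B$ will occur. For an affine function $\ell(\alpha)=c_1\alpha+c_0$, write $\hat\ell:=c_1\bar Q+c_0B$. Let $\mathcal I\subset(0,1]$ be the convex hull of the spectrum of $\bar L$. The next lemma is a form of Frenkel's integral representation of the relative entropy~\cite{frenkel}. We include a short proof.

\begin{lemma}\label{lem:pencil}
There is a finite positive measure $\nu$ on $\mathcal I$ such that, for all affine $\ell,\ell_1$ with $\ell_1>0$ on $\mathcal I$,
\begin{equation}\label{eq:pencil}
\Tr\hat\ell=\int\ell\,d\nu,\qquad \Tr(\hat\ell)_+=\int\ell_+\,d\nu,\qquad \Tr\hat\ell\,(\log\hat\ell_1-\log B)=\int\ell\log\ell_1\,d\nu.
\end{equation}
\end{lemma}

\begin{proof}
The function $z\mapsto\Tr(zB-\bar Q)_+$ is convex. It vanishes to the left of $\mathcal I$ and equals $z\Tr B-\Tr\bar Q$ to the right. Let $\nu$ be its distributional second derivative, so that the function equals $\int(z-\alpha)_+\,d\nu(\alpha)$. Taking $z$ large gives the first identity. The second then follows from homogeneity and $(-X)_+=X_+-X$.

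Let $n(H)$ count the positive eigenvalues of $H$. For $X,P>0$, Sylvester's law of inertia gives
\begin{equation}
\Tr X(P+\lambda)^{-1}=\int_0^\infty n(zX-P-\lambda)\frac{dz}{z^2}.
\end{equation}
Subtract this from the same identity for $B$, and integrate over $\lambda>0$ using $\int_0^\infty n(H-\lambda)\,d\lambda=\Tr H_+$:
\begin{equation}\label{eq:frenkel}
\Tr X(\log P-\log B)=\int_0^\infty\bigl[\Tr(zX-B)_+-\Tr(zX-P)_+\bigr]\frac{dz}{z^2}.
\end{equation}
Fubini's theorem applies because the $\lambda$-integral of the absolute difference of the two counts vanishes for small $z$ and is bounded in $z$ by Weyl's inequality.

Suppose that $\ell>0$ on $\mathcal I$. Apply Eq.~\eqref{eq:frenkel} with $X=\hat\ell$ and $P=\hat\ell_1$, then the second identity, and then the one-dimensional case of Eq.~\eqref{eq:frenkel}. This gives the third identity, which extends to all $\ell$ by linearity.
\end{proof}

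The scalar counterparts of $\mathcal C(\bar Q;\cdot)-\Tr f(\bar Q+Y)$ and $\mathcal N$, for $Y=\gamma\bar Q$, are
\begin{align}
J(\alpha,b)&:=\frac{\alpha-b}{1-b}f(1+\gamma\alpha)+\frac{1-\alpha}{1-b}f(b+\gamma\alpha)-f(\alpha+\gamma\alpha),\\
N(\alpha)&:=\int_0^1\bigl[f'(u_\tau+\gamma\alpha)-f'(a+\gamma\alpha)\bigr]d\tau=\frac1{1-a}\int_a^1\frac{1-u}{u+\gamma\alpha}\,du>0.
\end{align}
For $\alpha=p+(1-p)a$, direct calculation gives
\begin{equation}\label{eq:Jfacts}
\Psi(p,a)=\frac{\eta J(\alpha,a)}{\alpha},\qquad \partial_bJ(\alpha,a)=-(1-p)N(\alpha).
\end{equation}

\begin{lemma}\label{lem:concave}
For $a,\alpha_*\in(0,1)$ and $\sigma\ge0$, let
\begin{equation}
G_\sigma(\alpha):=J(\alpha,a)+\sigma(\alpha-\alpha_*)N(\alpha),\qquad \widetilde G(\alpha):=J(\alpha,2a\alpha-a^2).
\end{equation}
Then $G_\sigma$ is strictly concave on $(0,1]$, and $G_\sigma+\widetilde G$ is concave on $[a,1]$.
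\end{lemma}

The proof is in Appendix~\ref{app:concave}.

\subsection{Proof of Theorem~\ref{thm:main}}

\subsubsection{The Upper Bound}

Set $p=p_*$, $a=a_p$, $\alpha_*=p+(1-p)a$, and $C=J(\alpha_*,a)/\alpha_*$, so that $\Phi(p_*)=\eta C$. Take $B$ from Lemma~\ref{lem:envelope} and $\nu$ from Lemma~\ref{lem:pencil}. We use $\theta=0$ unless $p=1/v$. In that case $\alpha_*=\alpha_0$, and $\theta$ is chosen below.

Equation~\eqref{eq:ap} says that $T-\alpha_*=p+(1-p)/a$. Together with Eq.~\eqref{eq:moment}, this gives
\begin{equation}
\E\phi(L_x)=\frac{a}{1-a}\bigl(1+a-\bar L-a\,\E L_x^{-1}\bigr)=-\sigma(\bar L-\alpha_*),\qquad \sigma:=a+\frac{a^2\theta}{1-a}.
\end{equation}
Apply Lemma~\ref{lem:trace}(i) with $X=Q_x$ and $Y=\gamma\bar Q$, and average over $x$. By Eq.~\eqref{eq:chi},
\begin{equation}\label{eq:bound1}
\frac{\chi_\eta(Q)}{\eta}\le\mathcal C(\bar Q;aB)-\Tr f(\bar Q+Y)+\sigma\Tr\bigl[(\bar Q-\alpha_*B)\mathcal N\bigr]=\int G_\sigma\,d\nu.
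\end{equation}
The equality is Lemma~\ref{lem:pencil} applied to each term. The terms containing $\log B$ cancel, since their coefficients sum to $(aB+Y)+(\bar Q-aB)-(\bar Q+Y)=0$.

If $p=1/2$, Eq.~\eqref{eq:lower} shows that $\mathcal I\subset[a,1]$, and that $B'=2a\bar Q-a^2B$ satisfies $0<B'\le Q_x$. Also, $B-B'\ge(1-a)^2B>0$. In the same way, Lemma~\ref{lem:trace}(ii) then gives
\begin{equation}\label{eq:bound2}
\frac{\chi_\eta(Q)}{\eta}\le\int\widetilde G\,d\nu.
\end{equation}

We now arrange for the integrand to be tangent to the line $C\alpha$ at $\alpha_*$. Write $J_*=\partial_\alpha J(\alpha_*,a)$ and $N_*=N(\alpha_*)$, so that
\begin{equation}
G_\sigma(\alpha_*)=C\alpha_*,\qquad G_\sigma'(\alpha_*)=J_*+\sigma N_*.
\end{equation}
Along the curve~\eqref{eq:ap}, the quantity $\alpha=p+(1-p)a$ equals $1-\kappa a/(1-a)$. Thus $\alpha$ increases with $p$, and $da/d\alpha=-a/(1-p)$. By Eq.~\eqref{eq:Jfacts}, $\Phi'(p_*)$ therefore has the sign of $J_*+aN_*-C$. There are three cases.

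\paragraph*{Case $1/v<p_*<1/2$:} Here $J_*+aN_*=C$ and $\sigma=a$. Put $G=G_a$.

\paragraph*{Case $p_*=1/v$:} Here $J_*+aN_*\le C$. Choose $\theta\ge0$ so that $J_*+\sigma N_*=C$, and put $G=G_\sigma$.

\paragraph*{Case $p_*=1/2$:} Here $J_*+aN_*\ge C$, while $J_*<C$ by Lemma~\ref{lem:shape}(iii) and Eq.~\eqref{eq:Jfacts}. Since $2a\alpha_*-a^2=a$, we have $\widetilde G(\alpha_*)=C\alpha_*$ and $\widetilde G'(\alpha_*)=J_*-aN_*$. Choose $\beta\in[0,1/2)$ with $J_*+(1-2\beta)aN_*=C$, and put $G=(1-\beta)G_a+\beta\widetilde G$.

In each case, Lemma~\ref{lem:concave} shows that $G$ is strictly concave on an interval containing $\mathcal I$ and $\alpha_*$, and its tangent at $\alpha_*$ is $C\alpha$. Since $\int\alpha\,d\nu=\Tr\bar Q=1$,
\begin{equation}\label{eq:final}
\chi_\eta(Q)\le\eta\int G\,d\nu\le\eta C=\Phi(p_*).
\end{equation}

\subsubsection{The Equality Case}

If an EITFF of ratio $p_*$ exists, its isoclinic mechanism attains the bound. Conversely, suppose that $\chi_\eta(Q)=\Phi(p_*)$. By strict concavity, $\nu$ is concentrated at $\alpha_*$. The second identity in Eq.~\eqref{eq:pencil}, applied to $\pm(\alpha-\alpha_*)$, then gives $\bar L=\alpha_*$.

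The inequality in Eq.~\eqref{eq:bound1} enters Eq.~\eqref{eq:final} with positive weight, so it is an equality too. By Lemma~\ref{lem:trace}(i), $L_x=F_x+a(1-F_x)$ for some projections $F_x$, and $\bar L=\alpha_*$ means that $\E F_x=p$.

Equation~\eqref{eq:pair} is invariant under congruence and so holds for the $L_x$. Compressing it to the range of $F_x$ gives $F_x(L_{x'}+L_{x'}^{-1})F_x\le(K+1/K)F_x$. By Eq.~\eqref{eq:ap}, this is
\begin{equation}
F_x(1-F_{x'})F_x\le\frac{v(1-p)}{v-1}F_x.
\end{equation}
Summed over $x'\ne x$, both sides equal $v(1-p)F_x$. Each inequality is therefore an equality, which is Eq.~\eqref{eq:eitff}. If $p>1/v$, the constant in Eq.~\eqref{eq:eitff} is positive, so the $F_x$ have equal ranks and form an EITFF on the support of $\bar Q$. If $p=1/v$, an EITFF of this ratio always exists. This proves Theorem~\ref{thm:main}.

\section{Protocol Constructions and Comparison with Classical LDP}\label{sec:constructions}

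\subsection{Quantum Advantage Below the Threshold}

To beat a classical mechanism, exact isoclinicity is unnecessary. By Lemma~\ref{lem:privacy}, it suffices to remove all right principal angles from a tight fusion frame.

\begin{lemma}\label{lem:generic}
For each integer $2\le k\le v-2$, there are $c>0$ and a tight fusion frame of ratio $k/v$ such that $F_xF_{x'}F_x\ge cF_x$ for all $x,x'$.
\end{lemma}

\begin{proof}
Write $F_x=V_xV_x^\dagger$ with $V_x$ an isometry. Call a pair $\{x,x'\}$ of distinct indices \emph{good} if $\det(V_x^\dagger V_{x'})\ne0$. We need a frame in which every pair is good.

We first find a frame with one good pair. Draw a $k$-subset of $[v]$ as follows. With probability $k/v$, take $\{1,2\}$ together with $k-2$ uniformly chosen other elements. Otherwise, take $k$ uniformly chosen elements outside $\{1,2\}$. Every element is included with probability $k/v$. Since the probabilities are rational, this distribution is uniform on some list of $d$ subsets, with repetitions. The diagonal membership projections on $\mathbb C^d$ form a tight fusion frame of ratio $k/v$ with $F_1=F_2$.

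Among all tight fusion frames of this ratio on $\mathbb C^d$, choose one with the most good pairs. Fix $x\ne x'$. By Jordan's lemma, some unitary $U$ exchanges $F_x$ and $F_{x'}$ under conjugation. Write $U=e^{iH}$, with $H$ a Hermitian function of $U$. Then $H$ commutes with $F_x+F_{x'}$, so conjugating just these two projections by $e^{itH}$ gives a tight fusion frame for every $t$.

The determinants above are analytic in $t$. For generic $t$, every pair that is good at $t=0$ or at $t=1$ is therefore good. By maximality, the set of good pairs is invariant under the transposition of $x$ and $x'$. Being nonempty and invariant under all transpositions, it contains every pair.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:transition}]
The case $\epsilon\ge\epsilon_v$ is Corollary~\ref{cor:exact}(b). For $\epsilon\le\epsilon_{v-1}$, we strictly exceed each term of Eq.~\eqref{eq:classical}.

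If $k=1$, Lemma~\ref{lem:shape}(i) gives $\Psi(1/v,1/K)=\Phi(1/v)<\Phi(1/(v-1))$, and the simplex mechanism attains the last value.

If $k\ge v/2$, Lemma~\ref{lem:shape}(iii) and $a_{1/2}<1/K$ give $\Psi(k/v,1/K)\le\Psi(1/2,1/K)<\Phi(1/2)$. The Radon--Hurwitz mechanism attains the last value.

If $2\le k<v/2$, take the frame of Lemma~\ref{lem:generic}. By Lemma~\ref{lem:privacy}, the channel~\eqref{eq:frame} is $\epsilon$-QLDP for some $a<1/K$. Its exponent is $\Psi(k/v,a)>\Psi(k/v,1/K)$.
\end{proof}

\subsection{EACC Protocols with $k$ Messages}

\begin{proof}[Proof of Theorem~\ref{thm:kmessage}]
Let $\Phi_\infty$ be defined as $\Phi$, with $\kappa$ replaced by $(K-1)^2/K$. Then $\Phi\le\Phi_\infty$. The proof of Lemma~\ref{lem:shape}(i) applies unchanged to $\Phi_\infty$ and $\epsilon_j^\infty$, so $\Phi_\infty$ is maximized on $(0,1/2]$ at $1/k$. With $a=e^{-r_k}$, Theorem~\ref{thm:main} thus gives $A_\eta[\ME]\le\Psi(1/k,a)$ for every $v$.

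For achievability, we use generalized Clifford generators. Let $X$ and $Z$ be the shift and clock operators on $\mathbb C^k$, let $d=k^v$, and set $R_x=Z^{\otimes(x-1)}\otimes X\otimes 1^{\otimes(v-x)}$. Let $\{F_{y|x}\}_{y\in[k]}$ be the spectral projections of $R_x$. For $x'\ne x$, conjugation by $R_{x'}$ permutes these projections in a single cycle. Hence $F_{y|x}R_{x'}^jF_{y|x}=0$ for $0<j<k$, and so $F_{y|x}F_{y|x'}F_{y|x}=F_{y|x}/k$. By Lemma~\ref{lem:privacy}, the POVMs
\begin{equation}
\Lambda_{y|x}=\frac{F_{y|x}+a(1-F_{y|x})}{1+(k-1)a}
\end{equation}
satisfy $\epsilon$-MLDP. With a maximally entangled state, they induce $Q_x=\bigoplus_y\Lambda_{y|x}^{\mathsf T}/d$, and
\begin{equation}
D(\omega_h\Vert\bar Q)=\Psi(1/k,a)-\Tr\omega_h\log(kd\,\bar Q).
\end{equation}
The operators $kd\,Q_x$ have spectrum in $[a,1/a]$, and the operators $kd\,Q_x-1$ are pairwise orthogonal in the normalized Hilbert--Schmidt inner product. Thus $kd\,\bar Q-1$, and hence $\log(kd\,\bar Q)$, has normalized norm $O(v^{-1/2})$. By the Cauchy--Schwarz inequality, the last term is $O(v^{-1/2})$ uniformly in $h$.
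\end{proof}

\section{Conclusion}\label{sec:conclusion}

We proved a dimension-free converse for locally private asymmetric testing at every privacy level, and showed that it is attained exactly when a suitable EITFF exists. It follows that one entanglement-assisted bit is exactly optimal for $\epsilon\le\epsilon_2$. The quantum advantage lasts at least until $\epsilon_{v-1}$ and is absent from $\epsilon_v$ onward, where $e^{\epsilon_v}\sim v\log v$.

Some cases remain unresolved. When $\epsilon_2<\epsilon<\epsilon_v$ and no EITFF has ratio $p_*$, no channel attains our bound, and we do not know the exact PUT. We have not decided whether there is an advantage throughout the window $(\epsilon_{v-1},\epsilon_v)$. For symmetric testing, our results are sharp only as $\eta\to0$. It also remains open whether the protocol of~\cite{jnl} stays optimal among one-bit protocols beyond $\epsilon_2$.

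\appendix

\section{Proof of Lemma~\ref{lem:shape}}\label{app:shape}

Write $a=e^{-r}$ and $z=\logit p$, so that $\logit q=z+r$ and $0<\xi\le r$. Let $\delta=q_\eta-p=\eta(q-p)$. Then $p(1-p)/\delta=p+1/(e^\xi-1)$. Along any curve $q=q(p)$, it follows that
\begin{align}
\frac{d}{dp}\kl(q_\eta\Vert p)&=(\eta q'+1-\eta)\xi-\frac{\delta}{p(1-p)}\nonumber\\
&=\frac{\xi\delta}{p(1-p)}\Bigl[p+p(1-p)\frac{q'-1}{q-p}-\zeta(\xi)\Bigr].\label{eq:derivative}
\end{align}
For fixed $a$, we have $q'=q(1-q)/[p(1-p)]$, and the bracket equals $1-q-\zeta(\xi)$. Along $a=a_p$, we have $dr/dp=(1-a)/[(1+a)(1-p)]>0$. Since $p(1-q)(1-a)=a(q-p)$, this adds $qa/(1+a)$ to the bracket, which becomes
\begin{equation}\label{eq:bracket}
1-w-\zeta(\xi),\qquad w:=\frac{q}{1+a}.
\end{equation}

The number $\zeta(\xi)$ is the mean of the density proportional to $e^{-\xi t}$ on $[0,1]$, and $-\zeta'(\xi)$ is its variance. Thus $\zeta$ decreases from $1/2$ to $0$. A decreasing density is a mixture of uniform densities on intervals $[0,t]$, so its second moment is at most $2\zeta/3$. The variance is then at most $\frac23\zeta(1-\zeta)$, which gives $-2/3\le(\logit\zeta)'\le0$.

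\emph{Part (iii).} If $p\ge1/2$, then $1-q\le1/(e^r+1)<\zeta(r)\le\zeta(\xi)$, where the strict inequality is equivalent to $\sinh r>r$. The bracket for fixed $a$ is therefore negative.

\emph{Existence of $r_j$ and part (i).} Put $\Xi(z,r)=\logit w+\logit\zeta(\xi)$. By Eq.~\eqref{eq:bracket}, $\Phi'(p)$ has the sign of $-\Xi(z,\log(1/a_p))$. With $s=1/(1+a)$, we have $w=qs$ and
\begin{equation}
\partial_z\logit w=\frac{1-q}{1-qs}\in(0,1),\qquad \partial_r\logit w=\frac{2-q-s}{1-qs}\ge1.
\end{equation}
Concavity of $t(1-t)$ gives
\begin{equation}
\partial_r\xi=\frac{\eta q(1-q)}{q_\eta(1-q_\eta)}\in[0,1],\qquad
\partial_z\xi=\frac{\eta q(1-q)+(1-\eta)p(1-p)}{q_\eta(1-q_\eta)}-1\in[-1,0].
\end{equation}
Hence $\partial_r\Xi\ge1/3$ and $0<\partial_z\Xi\le5/3$. As $r\to0$, $\Xi\to\logit(p/2)<0$. For each $z$, the function $\Xi$ thus has a unique zero in $r$, and this zero is strictly decreasing and $5$-Lipschitz in $z$. It follows that $r_j$ and $\epsilon_j$ are continuous and strictly increasing in $j$. Finally, Eq.~\eqref{eq:ap} reads $(1-p)\sinh^2(r/2)=(1-1/v)\sinh^2(\epsilon/2)$. At $p=1/j$, the differences $r_j-r$ and $\epsilon_j-\epsilon$ therefore have the same sign, which proves (i).

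\emph{Part (ii).} At a zero of $\Xi$, we have $w=1-\zeta>1/2$. For $p=1/2$, this says $(1+a)^{-2}>1/2$, so $a<\sqrt2-1$ and $\kappa=(1-a)^2/(2a)>\sqrt2-1$. Hence $2\cosh\epsilon_2>1+\sqrt2$, and $\epsilon_2>0.63$.

Next, $\epsilon_v=r_v$, and the Lipschitz bound gives $r_v-r_{v-1}\le5\log\frac{v-1}{v-2}\le\frac5{v-2}$. The derivative of $\log\sinh^2(r/2)$ is at least $1$, so Eq.~\eqref{eq:epsj} gives $r_{v-1}-\epsilon_{v-1}\le\log\frac{(v-1)^2}{v(v-2)}\le\frac1{v-2}$. Adding the two estimates bounds the window.

Finally, take $p=1/v$ and $r=r_v$. Since $q>1/2$, we have $a<1/(v-1)$ and $q_\eta\ge\eta/2$. Thus $\xi\ge\log v-O(1)$, so $\zeta\sim1/\xi\to0$ and $q\to1$. The identities $q=(1+a)(1-\zeta)$ and $1-q=(v-1)aq$ give $\zeta=a[(v-1)q+1-\zeta]\sim av$. Hence $e^r\sim v\xi$. Together with $\log v-O(1)\le\xi\le r$, this yields $e^r\sim v\log v$.

\section{Proof of Lemma~\ref{lem:concave}}\label{app:concave}

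Let $b(\alpha)=b_0+b_1\alpha$ be either the constant $a$ on $(0,1]$ or the function $2a\alpha-a^2$ on $[a,1]$. Define the positive affine functions
\begin{equation}
U=1+\gamma\alpha,\qquad V=(1+\gamma)\alpha,\qquad W=b+\gamma\alpha,\qquad \Delta=U-W,
\end{equation}
and let $\pi=(V-W)/\Delta$. Then $V=\pi U+(1-\pi)W$, and
\begin{equation}
\mathcal J(\alpha):=J(\alpha,b(\alpha))=\pi f(U)+(1-\pi)f(W)-f(V).
\end{equation}
Put $u=U'/U$ and $w=W'/W$. Using $\pi''=-2\pi'\Delta'/\Delta$, we find
\begin{equation}
\mathcal J''=2\pi'\Bigl[UW(w-u)\frac{\log(U/W)}{\Delta}+\Delta'\Bigr]+\pi Uu^2+(1-\pi)Ww^2-\frac{V'^2}{V}.
\end{equation}
For both choices of $b$,
\begin{equation}
\pi'=\frac{1-b_0-b_1}{\Delta^2}>0,\qquad UW(w-u)=b_1+\gamma(1-b_0)\ge0.
\end{equation}
We may therefore apply the trapezoid bound $2\log(U/W)/\Delta\le1/U+1/W$. It bounds the first term of $\mathcal J''$ by
\begin{equation}
\pi'\bigl[(U+W)(w-u)+2(Uu-Ww)\bigr]=\pi'\Delta\,(u+w).
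\end{equation}
Substituting $\pi'\Delta=V'-\pi Uu-(1-\pi)Ww$ gives
\begin{equation}\label{eq:Jpp}
\mathcal J''\le-V\Bigl(\frac{V'}{V}-u\Bigr)\Bigl(\frac{V'}{V}-w\Bigr)=-\frac{(1+\gamma)b_0}{\alpha UW}.
\end{equation}

For each $t>0$, the function $(\alpha-\alpha_*)/(t+\gamma\alpha)$ is concave in $\alpha$. Hence $(\alpha-\alpha_*)N(\alpha)$ is concave, and Eq.~\eqref{eq:Jpp} gives
\begin{equation}
G_\sigma''\le-\frac{1+\gamma}{\alpha U}\,\frac{a}{a+\gamma\alpha}<0,\qquad
\widetilde G''\le\frac{1+\gamma}{\alpha U}\,\frac{a^2}{2a\alpha-a^2+\gamma\alpha}.
\end{equation}
For $\alpha\ge a$, we have $2a\alpha-a^2+\gamma\alpha\ge a(a+\gamma\alpha)$. Thus $G_\sigma''+\widetilde G''\le0$ on $[a,1]$.

\section{Proof of Corollary~\ref{cor:sym}}\label{app:sym}

Let $\|X\|_\rho^2=\int_0^\infty\Tr[X(\rho+\lambda)^{-1}X(\rho+\lambda)^{-1}]\,d\lambda$ be the Bogoliubov--Kubo--Mori quadratic form. It is nonincreasing in $\rho$ and homogeneous of degree $-1$ in $\rho$. For traceless Hermitian $X$, Taylor's formula gives
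\begin{equation}\label{eq:taylor}
D(\rho+X\Vert\rho)=\int_0^1(1-t)\|X\|^2_{\rho+tX}\,dt.
\end{equation}
Fix $Q$ and let $\eta\to0$ in Theorem~\ref{thm:main}. Since $2\Phi/\eta^2\to g$ uniformly on $[1/v,1/2]$, we get $\E\|Q_x-\bar Q\|_{\bar Q}^2\le g_*$. Some pair $h\ne h'$ therefore satisfies $\|Q_h-Q_{h'}\|^2_{\bar Q}\le2vg_*/(v-1)$.

Now fix $\eta<1$ and put $\rho=(\omega_h+\omega_{h'})/2$. For $s\in[0,1]$,
\begin{equation}
-\log\Tr\omega_h^s\omega_{h'}^{1-s}\le sD(\rho\Vert\omega_h)+(1-s)D(\rho\Vert\omega_{h'})\le\frac{\eta^2\|Q_h-Q_{h'}\|_{\bar Q}^2}{8(1-\eta)}.
\end{equation}
The first step combines the Golden--Thompson inequality with the Gibbs variational principle. The second uses Eq.~\eqref{eq:taylor} and the fact that every state on the segment from $\omega_h$ to $\omega_{h'}$ dominates $(1-\eta)\bar Q$. This proves the bound.

For an isoclinic mechanism, $\bar Q=1/d$ and $d\Tr(Q_h-Q_{h'})^2=2v\,g(p)/(v-1)$ for every $h\ne h'$. Expanding around the maximally mixed state gives, uniformly in $s$,
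\begin{equation}
\Tr\omega_h^s\omega_{h'}^{1-s}=1-\frac{s(1-s)}{2}\eta^2d\Tr(Q_h-Q_{h'})^2+O(\eta^3),
\end{equation}
which proves asymptotic attainment.

Finally, the calculation leading to Eq.~\eqref{eq:bracket} gives $(\log g)'=(1-2w)/[p(1-p)]$, where $w=q/(1+a_p)$ increases with $p$. Thus $1/2$ is a maximizer exactly when $(1+a_{1/2})^2\ge2$, that is, when $\kappa\le\sqrt2-1$. Likewise, $1/v$ is a maximizer exactly when $2K^2\ge(K+1)(K+v-1)$, which holds for $K\ge v+1$.

\end{document}
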